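\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\D}[1]{\mathcal{D}\{#1\}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\ph}{\bm{\varphi}}

\title{A Short Proof of the Consistency Theorem for Additive\\
Continuous-time Identification in Open and Closed Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of low-order transfer functions are natural models for systems with
several modes. Gonz\'alez, Classens, Rojas, Welsh and Oomen proposed an
instrumental variable method for such models. They showed that it is
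generically consistent if a norm condition holds and the iterations converge to
a block-diagonal matrix. We give a short proof of their theorem that treats open
and closed loop together. The noise-free output error is exactly the ideal
regressor times the parameter error, and the norm condition makes the resulting
equation nonsingular. The proof uses no Sylvester matrices and no genericity
argument. For stable systems and models, and for ergodic data with noise
independent of the excitation, the conclusions hold at every parameter value
that satisfies the norm condition.
\end{abstract}

\section{Introduction}

System identification turns measured signals into dynamical models. When the
model is a differential equation and the data are sampled, two common tools are
the simplified refined instrumental variable method (SRIVC, \cite{young}) and
its closed-loop version \cite{gilson}. Both fit a single ratio of polynomials.

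A vibrating structure is described more economically by a sum of transfer
functions, one for each mode. Gonz\'alez et al.\ \cite{source} extended both
methods to such additive models. Their main result
\cite[Theorem~2]{source} assumes a norm condition, which limits the effect of
interpolation errors and model mismatch on the regressor. It states that the
modified normal matrix of the method is generically nonsingular. It also states
that, if the iterations converge to a block-diagonal matrix, then the true
parameter vector is the only possible limit as the sample size grows.

The proof in \cite{source} follows a pattern from discrete-time instrumental
variable theory \cite{ss}, which was adapted to SRIVC in \cite{pan} and to
feedback loops in \cite{pancl,gonzalezcl}. The norm condition already appears in
\cite{pancl}. In this pattern, Sylvester matrices are factored out of the
instrument and the regressor. The remaining matrix is shown to be positive
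definite at the true parameters, and analyticity extends its nonsingularity to
almost all parameters. The additive case also uses a polynomial divisibility
argument \cite[Lemma~3]{source}, and another Sylvester factorization identifies
the limit \cite[Lemma~1]{source}. Multivariable additive models are the subject
of \cite{mimo}, whose text was not available to us for comparison.

These steps can be avoided. The norm condition bounds the smallest singular
value of a matrix $\mathbf{M}$ strictly from below, so it already makes
$\mathbf{M}$ invertible. Moreover, the limiting equation of the estimator is
exactly $\mathbf{M}(\bb)(\bb^*-\bb)=\mathbf{0}$, where $\bb^*-\bb$ is the
parameter error. The algebra behind this equation is not new. For one
discrete-time transfer function it is the usual error relation of instrumental
variable theory \cite{ss}, and a close variant is standard for recursive
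output-error methods (see \cite{landau} and \cite[Property~1]{vau}). It is also
implicit, in Sylvester coordinates, in the proof of \cite[Lemma~1]{source}. What
we add is the observation that these two facts suffice. Our contributions are the
following:
\begin{enumerate}[label=C\arabic*]
\item We prove both statements of \cite[Theorem~2]{source}, in open and closed
loop, with no exceptional set. We keep the norm condition, the convergence of
the iterations, and the stability, independence and ergodicity used in
\cite{source}. The separate assumptions on persistent excitation, coprimeness
and sampling rate are not needed.
\item As a complement, we show directly that sufficient excitation and sampling
make $\mathbf{M}$ nonsingular almost everywhere in the connected component of
stable models that contains the true system. This is not used for C1.
\end{enumerate}

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:stationary}
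recalls the estimator. The theorem is proved in Section~\ref{sec:analysis}, and
Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:lemma} justifies the
routine passage from sample means to expectations, and
Appendix~\ref{app:generic} contains C2.

\section{System and Model Setup}
\label{sec:setup}

Let $p$ denote differentiation and $q$ the forward shift. The model is the
scalar transfer function $G=\sum_{i=1}^K G_i$, where $G_i=B_i/A_i$ and
\[
A_i(p)=1+\sum_{j=1}^{n_i}a_{i,j}p^j,\qquad
B_i(p)=\sum_{j=0}^{m_i}b_{i,j}p^j,\qquad m_i\le n_i .
\]
The vector $\bb$ stacks
$\bt_i=[a_{i,1},\dots,a_{i,n_i},b_{i,0},\dots,b_{i,m_i}]^\top$ for
$i=1,\dots,K$. The true system has the same structure, and its quantities carry
a star. As in \cite{source}, $A_i^*$ and $B_i^*$ are coprime, the $A_i^*$ are
pairwise coprime, and $m_i=n_i$ for at most one $i$. Only
Appendix~\ref{app:generic} uses these three properties.

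Signals are sampled at $t_k=kh$, and the input $u$ is held constant between
samples. For a proper transfer function $H(p)$, let $\D{H}$ be its
zero-order-hold equivalent. This is the discrete-time filter that holds its
input, applies $H$, and samples the result. The map $\mathcal{D}$ is linear and
$\D{1}=1$, but it does not preserve products. The measured output is
\[
y=\D{G^*}u+v,
\]
where $v$ is zero-mean noise. In closed loop, $u=C_{\mathrm d}(q)(r-y)$ for a
reference $r$ and a known controller $C_{\mathrm d}\ne0$. To cover both settings
at once, put
\[
\text{open loop: } w=u,\quad S=1;\qquad\quad
\text{closed loop: } w=r,\quad S=\frac{C_{\mathrm d}}{1+\D{G}C_{\mathrm d}}.
\]
Every signal below is a filtered version of $w$ plus a filtered version of $v$.
We call the first term its \emph{noise-free part}. In closed loop
$u=S^*(r-v)$, so in both settings the noise-free part of $u$ is
\[
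z=S^*w .
\]
Signals vanish for $k\le0$.\footnote{Other initial conditions add exponentially
decaying terms. By the Cauchy--Schwarz inequality, these change none of the
limits below.} We write
$\Eb\{g\}=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb{E}\{g(t_k)\}$.

Let $\Omega$ be the open set of stable models. That is, $\bb\in\Omega$ if each
$A_i$ has degree $n_i$ and all its zeros in the open left half-plane and, in
closed loop, $C_{\mathrm d}$ internally stabilizes $\D{G}$.

\section{Stationary Points of the Instrumental Variable Iterations}
\label{sec:stationary}

This section recalls from \cite{source} the estimator and the equation that its
limits satisfy. For a proper transfer function $H$, let
\[
\mathbf{f}_i(H)=\frac{1}{A_i}
\big[-pH,\ \dots,\ -p^{n_i}H,\ 1,\ p,\ \dots,\ p^{m_i}\big]^\top .
\]
With $\tilde y_i=y-\sum_{l\ne i}\D{G_l}u$, the instrument, regressor and filtered
output of the $i$th submodel are
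\begin{align*}
\hat{\ph}_i&=\D{\mathbf{f}_i(G_i)}\,Sw,\\
\ph_i&=\big[-\D{p/A_i}\tilde y_i,\ \dots,\ -\D{p^{n_i}/A_i}\tilde y_i,\
\D{1/A_i}u,\ \dots,\ \D{p^{m_i}/A_i}u\big]^\top,\\
\Upsilon_i&=\D{1/A_i}\tilde y_i .
\end{align*}
Stacking over $i$ gives $\hat{\ph}$, $\ph$ and $\bm{\Upsilon}$, which are
functions of $(t_k,\bb)$. The estimator iterates
\begin{equation}
\label{eq:iteration}
\mathcal{B}^{j+1}=
\Big[\sum_{k=1}^N\hat{\ph}(t_k,\bb^j)\ph^\top(t_k,\bb^j)\Big]^{-1}
\sum_{k=1}^N\hat{\ph}(t_k,\bb^j)\bm{\Upsilon}^\top(t_k,\bb^j),
\end{equation}
and takes $\bt_i^{j+1}$ to be the $i$th block of the $i$th column of
$\mathcal{B}^{j+1}$.

Let $\varepsilon=y-\D{G}u$ be the output error. Linearity of $\mathcal{D}$ gives
\begin{equation}
\label{eq:residual}
\Upsilon_i-\ph_i^\top\bt_i=\D{A_i/A_i}\tilde y_i-\D{B_i/A_i}u=\varepsilon .
\end{equation}
Suppose that $\mathcal{B}^j$ converges to a block-diagonal matrix
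$\bar{\mathcal{B}}$, whose blocks form a vector $\bar{\bb}_N\in\Omega$. Multiply
\eqref{eq:iteration} by the matrix in brackets and let $j\to\infty$. By
continuity,
$\sum_k\hat{\ph}(\bm{\Upsilon}^\top-\ph^\top\bar{\mathcal{B}})=\mathbf{0}$ at
$\bar{\bb}_N$. By \eqref{eq:residual}, each column of this equation says that
\begin{equation}
\label{eq:stationary}
\frac1N\sum_{k=1}^N\hat{\ph}(t_k,\bar{\bb}_N)\,\varepsilon(t_k,\bar{\bb}_N)
=\mathbf{0}.
\end{equation}

\section{Consistency Analysis}
\label{sec:analysis}

Write the noise-free part of $\ph$ as $\tilde{\ph}+\bm{\Delta}$, where the
\emph{ideal regressor} $\tilde{\ph}$ stacks the vectors
\[
\tilde{\ph}_i=\D{\mathbf{f}_i(G_i^*)}\,z .
\]
Thus entry $j$ of the $i$th block of $\bm{\Delta}$ is zero for $j>n_i$, and for
$j\le n_i$ it is
\[
\D{p^jG_i^*/A_i}z-\D{p^j/A_i}\Big(\D{G_i^*}z+\sum_{l\ne i}\D{G_l^*-G_l}z\Big).
\]
These are the vectors $\tilde{\ph}^u,\bm{\Delta}^u$ of \cite{source} in open
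loop, and $\tilde{\ph}^r,\bm{\Delta}^r$ in closed loop. We make two assumptions.

\begin{assumption}[Stationarity and independence]
\label{as:signals}
The signals $w$ and $v$ are quasi-stationary and independent, and their sample
covariances converge. Precisely, let $\mathbf{s}=[w,v]^\top$ and
\[
\bm{\Gamma}_N(\mu,\nu)=\frac1N\sum_{k=1}^N
\mathbf{s}(t_{k-\mu})\mathbf{s}^\top(t_{k-\nu}),\qquad \mu,\nu\ge0 .
\]
Then $\mathbb{E}\{\bm{\Gamma}_N(\mu,\nu)\}$ has a limit $\bm{\Gamma}(\mu,\nu)$,
and $\bm{\Gamma}_N(\mu,\nu)\to\bm{\Gamma}(\mu,\nu)$ with probability one.
\end{assumption}

\begin{assumption}[Stability]
\label{as:stability}
The true vector $\bb^*$ and the iterates $\bb^j$ belong to $\Omega$.
\end{assumption}

Both assumptions are in force in \cite{source}. There, convergence of sample
covariances is treated as part of quasi-stationarity (see the proof of Lemma~1),
and stability of the true system enters through Lemma~3. For $\bb\in\Omega$,
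define
\[
\mathbf{R}(\bb)=\Eb\{\hat{\ph}\ph^\top\},\qquad
\mathbf{M}(\bb)=\Eb\{\hat{\ph}\tilde{\ph}^\top\},\qquad
\mathbf{P}(\bb)=\Eb\{\hat{\ph}\bm{\Delta}^\top\}.
\]
These limits exist by Lemma~\ref{lem:means} in Appendix~\ref{app:lemma}. The
matrix $\mathbf{R}$ is the modified normal matrix, and the norm condition of
\cite{source} reads, in either setting,
\begin{equation}
\label{eq:norm}
\|\mathbf{P}(\bb)\|_2<\sigma_{\min}\big(\mathbf{M}(\bb)\big).
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:signals} and~\ref{as:stability}, the following hold in
open and in closed loop.
\begin{enumerate}
\item The matrix $\mathbf{R}(\bb)$ is nonsingular at every $\bb\in\Omega$ that
satisfies \eqref{eq:norm}.
\item Suppose that, for all large $N$, the iterations \eqref{eq:iteration}
converge to a block-diagonal matrix with parameter vector $\bar{\bb}_N$. Then,
with probability one, every accumulation point $\bar{\bb}\in\Omega$ of
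$\{\bar{\bb}_N\}$ that satisfies \eqref{eq:norm} equals $\bb^*$. In particular,
$\bar{\bb}_N\to\bb^*$ if the sequence converges to a point of $\Omega$
satisfying \eqref{eq:norm}, or if it eventually stays in a compact set of such
points.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~2]{source}. The first statement
there also assumes \eqref{eq:norm}, and it allows a null set of exceptional
system and model denominators. Here that set is empty. The second statement
there is the case in which $\bar{\bb}_N$ has a limit $\bar{\bb}$. Its proof also
uses stability and \eqref{eq:norm} at $\bar{\bb}$, since it applies the first
statement at that point.
\end{remark}

\begin{proof}[Proof of Statement 1]
The instrument is driven by $w$ alone. Its correlation with a signal therefore
depends only on the noise-free part of that signal (Lemma~\ref{lem:means}).
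Hence $\mathbf{R}=\mathbf{M}+\mathbf{P}$, and for $\mathbf{x}\ne\mathbf{0}$,
\[
\|\mathbf{R}\mathbf{x}\|_2\ge
\big(\sigma_{\min}(\mathbf{M})-\|\mathbf{P}\|_2\big)\|\mathbf{x}\|_2>0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Statement 2]
Since $A_i(0)=A_i^*(0)$ and $A_i^*G_i^*=B_i^*$,
\begin{equation}
\label{eq:key}
\mathbf{f}_i(G_i^*)^\top(\bt_i^*-\bt_i)
=\frac{(A_i-A_i^*)G_i^*+B_i^*-B_i}{A_i}=G_i^*-G_i .
\end{equation}
Sum over $i$, apply $\mathcal{D}$, and let the result act on $z$. This gives
$\tilde{\ph}^\top(\bb^*-\bb)=\D{G^*-G}z$, which is the noise-free part of
$\varepsilon=\D{G^*-G}u+v$. Consequently,
\begin{equation}
\label{eq:exact}
\Eb\{\hat{\ph}(t_k,\bb)\,\varepsilon(t_k,\bb)\}=\mathbf{M}(\bb)(\bb^*-\bb)
\qquad\text{for all }\bb\in\Omega .
\end{equation}
Now let $N\to\infty$ in \eqref{eq:stationary} along a subsequence on which
$\bar{\bb}_N\to\bar{\bb}$. By Lemma~\ref{lem:means} and \eqref{eq:exact},
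\[
\mathbf{M}(\bar{\bb})(\bb^*-\bar{\bb})=\mathbf{0}.
\]
Condition \eqref{eq:norm} gives $\sigma_{\min}(\mathbf{M}(\bar{\bb}))>0$, so
$\bar{\bb}=\bb^*$. For the last claim, a sequence in a compact set converges if
it has only one accumulation point.
\end{proof}

\begin{remark}
Statement~2 uses \eqref{eq:norm} only to invert $\mathbf{M}(\bar{\bb})$.
Invertibility almost everywhere could not replace this. By \eqref{eq:exact},
$\bb^*$ always solves $\Eb\{\hat{\ph}\varepsilon\}=\mathbf{0}$, and every other
solution lies in the set where $\mathbf{M}$ is singular, however small that set
is. Other solutions can exist: exchanging two true subsystems of equal orders
produces one.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The consistency theorem of \cite{source} follows from the triangle inequality,
the identity \eqref{eq:key}, and a routine passage to the limit. Additivity
enters as a sum over $i$, and feedback only changes the filter applied to the
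excitation. As in \cite{source}, the norm condition and the convergence of the
iterations are hypotheses. We have not studied when they hold.

\appendix

\section{Technical Lemma}
\label{app:lemma}

The following fact is standard (compare \cite[Chapter~2]{ljung}), and
\cite{source} uses it without proof. We prove it to keep the paper
self-contained.

\begin{lemma}[Sample means]
\label{lem:means}
Let Assumption~\ref{as:signals} hold and let $\bb^*\in\Omega$. Let $\alpha$ and
$\gamma$ be entries of $\hat{\ph}$, $\ph$, $\tilde{\ph}$, $\bm{\Delta}$ or
$\varepsilon$, or the parts of such entries driven by $w$ or by $v$. Then
$\Eb\{\alpha\gamma\}$ exists on $\Omega$, and it is zero if $\alpha$ is driven by
$w$ alone and $\gamma$ by $v$ alone. With probability one, whenever
$\bb_N\to\bar{\bb}\in\Omega$ along a sequence of sample sizes $N\to\infty$,
\[
\frac1N\sum_{k=1}^N\alpha(t_k,\bb_N)\gamma(t_k,\bb_N)\to
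\Eb\{\alpha(t_k,\bar{\bb})\gamma(t_k,\bar{\bb})\}.
\]
\end{lemma}

\begin{proof}
Realize the continuous-time filters in companion form, discretize them by the
matrix exponential, and interconnect. This realizes the filter from $\mathbf{s}$
to $(\alpha,\gamma)$ by matrices that depend continuously on $\bb\in\Omega$, with
a state matrix of spectral radius less than one. In a suitable induced norm, the
state matrix has norm less than one at $\bar{\bb}$, and hence near $\bar{\bb}$.
The impulse responses $\mathbf{g}_\mu(\bb)$ of $\alpha$ and
$\tilde{\mathbf{g}}_\mu(\bb)$ of $\gamma$ are therefore continuous and bounded by
$c\rho^\mu$ near $\bar{\bb}$, with $\rho<1$. We have
\begin{equation}
\label{eq:double}
\frac1N\sum_{k=1}^N\alpha(t_k,\bb)\gamma(t_k,\bb)
=\sum_{\mu,\nu\ge0}\mathbf{g}_\mu^\top(\bb)\,\bm{\Gamma}_N(\mu,\nu)\,
\tilde{\mathbf{g}}_\nu(\bb).
\end{equation}
The Cauchy--Schwarz inequality gives
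$\|\bm{\Gamma}_N(\mu,\nu)\|_2\le\operatorname{tr}\bm{\Gamma}_N(0,0)$. By
Assumption~\ref{as:signals}, this trace has bounded expectation. It is also
bounded in $N$ on the probability-one event where all
$\bm{\Gamma}_N(\mu,\nu)\to\bm{\Gamma}(\mu,\nu)$. By dominated convergence in
$(\mu,\nu)$, the expectation of \eqref{eq:double} at $\bar{\bb}$ and, on that
event, its value at $\bb_N$ both tend to
\begin{equation}
\label{eq:series}
\sum_{\mu,\nu\ge0}\mathbf{g}_\mu^\top(\bar{\bb})\,\bm{\Gamma}(\mu,\nu)\,
\tilde{\mathbf{g}}_\nu(\bar{\bb}).
\end{equation}
Each $\bm{\Gamma}(\mu,\nu)$ is diagonal, because $v$ has zero mean and is
independent of $w$. So \eqref{eq:series} vanishes if $\alpha$ is driven by $w$
alone and $\gamma$ by $v$ alone.
\end{proof}

\section{The Role of Excitation and Sampling}
\label{app:generic}

Theorem~\ref{thm:main} does not depend on this appendix. Here we explain what the
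remaining assumptions of \cite{source} achieve: they make the right-hand side of
\eqref{eq:norm} generically positive. The result is a counterpart of
\cite[Lemma~3]{source}, and the strategy is that of \cite{ss,pan,source}.

Let $n=\sum_i n_i$, and let $n_c$ be the order of $C_{\mathrm d}$, with $n_c=0$
in open loop. Put $\delta=1$ if $m_i=n_i$ for some $i$, and $\delta=0$ otherwise.
Recall that $w$ is persistently exciting of order $d$ if $\Eb\{(L(q)w)^2\}>0$
for every nonzero real polynomial $L$ of degree less than $d$.

\begin{proposition}
\label{prop:generic}
Let Assumption~\ref{as:signals} hold and let $\bb^*\in\Omega$. Suppose that $w$
is persistently exciting of order $2n+n_c+\delta$, and that every zero $\lambda$
of $\prod_iA_i^*$ satisfies $|\operatorname{Im}\lambda|<\pi/h$. Then
$\mathbf{M}(\bb^*)$ is positive definite, and $\mathbf{M}(\bb)$ is nonsingular
for almost every $\bb$ in the connected component of $\Omega$ that contains
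$\bb^*$. In open loop this component is all of $\Omega$.
\end{proposition}

\begin{proof}
At $\bb^*$ we have $\hat{\ph}=\tilde{\ph}$, so
\[
\mathbf{x}^\top\mathbf{M}(\bb^*)\mathbf{x}=\Eb\{(\D{H}S^*w)^2\},\qquad
H=\sum_{i=1}^K\frac{V_iA_i^*-U_iB_i^*}{(A_i^*)^2}.
\]
Here $\mathbf{x}$ lists the coefficients of polynomials $U_i$ and $V_i$ with
$U_i(0)=0$, $\deg U_i\le n_i$ and $\deg V_i\le m_i$. Suppose that the quadratic
form vanishes.

Let $A_{\mathrm d}(q)=\prod_\lambda(q-e^{\lambda h})$, with the zeros counted by
multiplicity. Then $\D{H}=L/A_{\mathrm d}^2$ with $\deg L<2n+\delta$. In closed
loop, $S^*=A_{\mathrm d}L_c/\chi$, where $L_c\neq0$ is the numerator of
$C_{\mathrm d}$ and $\chi$ is the characteristic polynomial of the loop. Applying
$A_{\mathrm d}(q)\chi(q)$ to the zero-power signal $\D{H}S^*w$ shows that
$LL_cw$ has zero power. In open loop, applying $A_{\mathrm d}^2(q)$ shows the same
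for $Lw$. In both cases persistent excitation gives $L=0$.

The step response of $H$ thus vanishes at all sampling instants. It is a linear
combination of $1$ and functions $t^je^{\lambda t}$. The samples of these
functions are linearly independent, because distinct zeros $\lambda$ give
distinct numbers $e^{\lambda h}\notin\{0,1\}$. Hence $H=0$. No two summands of
$H$ share a pole, so none has a pole. All but at most one are strictly proper, so
all vanish. Now $V_iA_i^*=U_iB_i^*$ and coprimeness make $U_i$ a constant
multiple of $A_i^*$. Since $U_i(0)=0$, we get $U_i=V_i=0$, that is,
$\mathbf{x}=\mathbf{0}$.

The realizations in the proof of Lemma~\ref{lem:means} are analytic in $\bb$, and
the bound $c\rho^\mu$ persists for nearby complex $\bb$. So the series
\eqref{eq:series} converges uniformly there, and $\det\mathbf{M}$ is real
analytic on $\Omega$. A real analytic function on a connected open set is either
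identically zero or nonzero almost everywhere \cite{mityagin}, which gives the
second claim. In open loop $\Omega$ is connected, since the numerators are
unconstrained and the zeros of each $A_i$ can be moved along straight lines to
$-1$.
\end{proof}

\begin{remark}
In open loop, the genericity can be stated for the denominators alone. Let $A_i$
and $B_i$ be coprime. The argument with $U_i$ and $V_i$ shows that the entries of
$\mathbf{f}_i(G_i)$ and of $\mathbf{f}_i(G_i^*)$ are bases of the spaces
$\{Q/A_i^2\}$ and $\{Q/(A_iA_i^*)\}$, where $\deg Q\le n_i+m_i$. So the rank of
$\mathbf{M}$ is the same for all coprime numerators, and by Fubini's theorem it
is full for almost all model denominators.
\end{remark}

\begin{remark}
The term $\delta$ is absent from \cite[Lemma~3]{source}, but it cannot be
dropped. Take $K=n_1=m_1=1$ and $u(t_k)=\cos(k\pi/2)$ in open loop, so that $u$
is persistently exciting of order $2n=2$. In steady state the three entries of
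$\hat{\ph}$ lie in a two-dimensional space, and $\mathbf{M}$ is singular
everywhere. This does not affect \cite[Theorem~2]{source} or
Theorem~\ref{thm:main}, because \eqref{eq:norm} then never holds.
\end{remark}

\end{document}
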